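# Dimension-Equivariant Networks Cannot Approximate KL Divergence at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks that compare two sets of vectors are built to ignore the order of the points. So that one model can serve every input dimension, they can also be built to ignore the order of the coordinates. We prove that the two symmetries together make standard statistical distances expensive. No such network of polynomial size approximates, to within any constant, the KL divergence between the Gaussian mixtures centred at the two sets. It cannot even tell nearly identical mixtures from nearly disjoint ones. Under either symmetry alone, polynomial size suffices. We also show that the Wasserstein distance between $n$-point sets in logarithmic dimension costs $n^2/\varepsilon$ neurons at accuracy $\varepsilon$, up to one logarithmic factor. Merely separating equal sets from distant ones costs $n^2$. These worst-case lower bounds use no complexity assumption, and they hold for any depth, any number of channels and any activation functions.

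## 1 Introduction

Selby et al. (2022) introduced the multi-set transformer for learning functions of several sets, with statistical distances as the main application. They also proposed a *dimension-equivariant* version, which shares its weights across coordinates and therefore accepts vectors of any length. They left three goals for later work: a KL estimator that is trained once and reused widely, an extension to Wasserstein distances and $f$-divergences, and the removal of the quadratic cost of attention. Their universality theorem covers only the model without dimension equivariance.

These distances do not depend on the order of the coordinates, so building in that symmetry may seem harmless. We show that it obstructs all three goals, for this architecture and for every other one whose layers have the same symmetries. The KL divergence between Gaussian mixtures requires superpolynomial size, although sampling estimates it easily. The Wasserstein distance requires size $\Omega(n^2/\varepsilon)$, so known first-order methods are essentially optimal among equivariant networks. Subquadratic networks cannot even separate equal sets from distant ones. For KL divergence we also give a remedy: supplying Gaussian noise as an extra input restores polynomial size.

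## 2 Related Work

Networks on sets were developed by Zaheer et al. (2017) and Lee et al. (2019). Hartford et al. (2018) studied layers equivariant to both the rows and the columns of a matrix, and Yao et al. (2026) studied universality across input sizes. The lower bounds of Wagstaff et al. (2019) and Zweig and Bruna (2022) concern the width of particular architectures. Bhattacharyya (2026) shows that symmetry in the points alone costs only a nearly linear number of extra parameters on Boolean inputs. Alman and Song (2023) prove a near-quadratic lower bound for attention, assuming the strong exponential time hypothesis.

For the Wasserstein distance, Chen and Wang (2023) and Daneshmand (2024) give neural constructions. Jambulapati and Tian (2023) give a deterministic first-order method with running time $O(n^2\varepsilon^{-1}\log n)$. Unrestricted algorithms achieve $n^{2+o(1)}$ (Chen et al., 2022).

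Our method comes from symmetric circuit complexity (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020). There one shows that each gate of a small circuit is indexed by few elements, and then applies the parity construction of Cai, Fürer and Immerman (1992) through the game of Hella (1996). Recent work characterizes the polynomials with small row- and column-symmetric circuits (Dawar, Pago and Seppelt, 2026) and proves depth hierarchies (Dawar, Dwivedi, Pago and Seppelt, 2026). Eickmeyer and Grohe (2011) used specially constructed queries to show that randomness cannot be removed from counting logic.

Those results concern discrete properties or exact evaluation. Our contribution is to show that standard continuous distances detect the hidden parity, that for KL divergence the effect can be made arbitrarily large, and that a coded construction gives nearly tight polynomial bounds in logarithmic dimension.

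## 3 Method

### 3.1 Background

An input is a pair $Z=(X,Y)$ of matrices in $\mathbb R^{n\times d}$. Rows are points and columns are coordinates. The group $G=S_n\times S_n\times S_d$ permutes the rows of $X$, the rows of $Y$, and the columns of both. We write $\nu=\min(n,d)$, and logarithms are natural.

Let $\gamma=\mathcal N(0,I_d)$, and associate with $X$ the mixture
$$P_X=\frac1n\sum_{a=1}^n\mathcal N(x_a,I_d).$$
Our main target is $\mathrm{KL}(P_X\|P_Y)$. This is the divergence between Gaussian mixtures with given means (Hershey and Olsen, 2007), or equivalently the Gaussian-smoothed divergence between two sets (Goldfeld et al., 2020).

We write $W_p(X,Y)$ for the Euclidean $p$-Wasserstein distance between the uniform distributions on the rows. The squared sliced distance $SW_2^2$ is the average of $W_2^2$ over projections onto a uniformly random unit vector.

### 3.2 Our Model

A *dimension-equivariant network* is a finite sequence of layers. Layer $s$ has a finite set $\Omega_s$ of neurons on which $G$ acts transitively. (A layer with several orbits is treated as several layers.) Two input layers hold the entries of $X$ and $Y$. All other layers are called hidden, and compute
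$$h_s(\omega)=\phi_s\Big(\sum_{s'<s}\ \sum_{\omega'\in\Omega_{s'}}W_{ss'}(\omega,\omega')\,h_{s'}(\omega')\Big).\tag{1}$$
Activations lie in arbitrary real vector spaces, and $\phi_s$ is an arbitrary function. The weights are linear maps satisfying
$$W_{ss'}(g\omega,g\omega')=W_{ss'}(\omega,\omega')\qquad(g\in G).$$
Layer $s$ *reads* $s'$ if $W_{ss'}\ne0$. The last layer is a single real output. The *size* is $\sum_s|\Omega_s|$.

Size counts the activations computed in a forward pass, rather than the trainable parameters. Channels, precision and linear maps are free, and the weights may depend on $n$ and $d$. These allowances only strengthen the lower bounds. The upper bounds in Proposition 4.2 and Theorem 4.4 use only elementary scalar operations.

### 3.3 Multi-Set Transformers

Equation (1) includes products, softmax, normalization and skip connections. It also includes every pooling function of a multiset, since each value can be represented by its own basis vector before summing. In particular it includes the multichannel multi-set transformer of Selby et al. (2022), whose neurons are indexed by at most two rows and one column. Appendix A gives the derivation.

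## 4 Theoretical Analysis

### 4.1 KL Divergence

**Theorem 4.1.** *There is a constant $c>0$ with the following property. For every $\eta\in(0,1)$ and all sufficiently large $\nu$, there are inputs $(X,Y)$ and $(X',Y')$, with points of norm at most $\sqrt{\log\nu}$, such that*
$$\mathrm{KL}(P_X\|P_Y)\le\eta,\qquad \mathrm{TV}(P_{X'},P_{Y'})\ge1-\eta .$$
*Every dimension-equivariant network that gives these inputs different outputs has a hidden layer with at least $\nu^{c\log\log\nu}$ neurons.*

The proof is in Appendix C. By the Bretagnolle–Huber inequality, the second pair has KL divergence at least $\log(1/(2\eta))$. So when $n$ and $d$ are polynomially related, no network of polynomial size approximates KL divergence to within any constant. The same inputs rule out every nontrivial constant accuracy for total variation, Hellinger distance and Jensen–Shannon divergence.

The obstruction requires both symmetries, and it requires determinism.

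**Proposition 4.2.** *For points of norm at most $R$, where $R\ge1$, the function $\mathrm{KL}(P_X\|P_Y)$ can be approximated to within $\varepsilon\in(0,1)$ in each of the following ways.*

1. *Uniformly, in size $\mathrm{poly}(n,d,R,1/\varepsilon)$, with layers equivariant only under $S_n\times S_n$.*
2. *Uniformly, in size $\mathrm{poly}(n,d,R,1/\varepsilon)$, with layers equivariant only under $S_d$.*
3. *With probability $0.9$ on each input, by a $G$-equivariant network of size $O(n^2dR^2/\varepsilon^2)$ that also receives $O(R^2/\varepsilon^2)$ independent vectors drawn from $\gamma$.*

The proof is in Appendix D. At inverse-polynomial accuracy, where sampling still takes polynomial time, the lower bounds become stronger.

**Theorem 4.3.** *Let $d=n$ be sufficiently large. A dimension-equivariant network needs size*

1. *$n^{\Omega(\log n)}$ to approximate $\mathrm{KL}(P_X\|P_Y)$ within $1/n$, for points of norm at most $\sqrt3$;*
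2. *$n^{\Omega(\log n)}$ to approximate $SW_2^2(X,Y)$ within $1/n^3$, for points of norm at most $\sqrt3$;*
3. *at least $2^{n^{1/7}}$ to approximate, within $1/n$, the total variation between the uniform mixtures of product Bernoulli distributions whose mean vectors are the rows of $X,Y\in[0,1]^{n\times d}$.*

The proof is in Appendix E.

### 4.2 Wasserstein Distance

**Theorem 4.4.** *For each $\zeta\in(0,1)$ there is a constant $C_\zeta$ such that the following holds for large $n$. Let $d\ge C_\zeta\log n$, $n^{\zeta-1}\le\varepsilon\le1/100$ and $p\ge1$. Suppose a dimension-equivariant network approximates $W_p$ within $\varepsilon$ on all sets of unit vectors. Then it has either*

- *a hidden layer with at least $\binom n3$ neurons, or*
- *a directed path through at least $1/(300\varepsilon)$ layers with at least $n^2$ neurons each.*

*In particular, its size is at least $n^2/(300\varepsilon)$. Conversely, size $O(n^2d+n^2\varepsilon^{-1}\log n)$ suffices for $W_1$.*

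For $d$ of order $\log n$, the two bounds differ by one logarithm. The proof, in Appendix F, also shows that the multichannel multi-set transformer needs $\Omega(1/\varepsilon)$ blocks at any width. Its simplest case gives a bound common to many distances.

**Corollary 4.5.** *There is a constant $C$ such that the following holds for large $n$ and $d\ge C\log n$. Consider two kinds of inputs made of unit vectors: those with $X=Y$ as multisets, and those in which at least half the points of $X$ are farther than $0.3$ from every point of $Y$. A dimension-equivariant network that separates the two kinds has a hidden layer with at least $n^2$ neurons.*

Thus a subquadratic replacement for multichannel attention must either lose this ability or give up exact equivariance, as random features and hashing do.

The dimension requirement is nearly necessary. Pooling the rows once for each ordering of the columns computes any invariant function in model (1) with $O(n\cdot d!)$ neurons. This is $n^{1+o(1)}$ when $d=o(\log n/\log\log n)$.

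### 4.3 Scaling

| Target | Accuracy | Dimension | Equivariant size | Unrestricted randomized time |
|---|---|---|---|---|
| KL, Gaussian mixtures | any constant | $n$ | $n^{\Omega(\log\log n)}$ | polynomial |
| KL, Gaussian mixtures | $1/n$ | $n$ | $n^{\Omega(\log n)}$ | polynomial |
| $SW_2^2$ | $1/n^3$ | $n$ | $n^{\Omega(\log n)}$ | polynomial |
| TV, Bernoulli mixtures | $1/n$ | $n$ | $\ge2^{n^{1/7}}$ | polynomial |
| $W_1$ | $\varepsilon$ | $C_\zeta\log n$ | $\tilde\Theta(n^2/\varepsilon)$ | $n^{2+o(1)}$ |
| Equal or distant sets | decision | $C\log n$ | $\ge n^2$ | $\tilde O(n)$, by sorting |

*Table 1: The cost of comparing two sets of $n$ points.*

## 5 Discussion and Conclusion

Dimension equivariance has a cost that depth and channels cannot offset. For KL divergence, Proposition 4.2 suggests adding noise channels indexed by the coordinates. The network stays equivariant in distribution, and its weights remain independent of $d$. Random node features play a similar role in graph networks (Abboud et al., 2021).

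Our constants are very large, but the obstruction already appears at small sizes. Appendix C.2 gives two inputs with $n=16$ and $d=12$ that have slightly different KL divergences, yet receive the same output from every multichannel multi-set transformer.

The lower bounds concern worst-case inputs and layerwise equivariance. They do not rule out good average performance on noisy samples, such as those used by Selby et al. (2022), because noise can itself break the symmetry. Theorem 4.1 does extend to sampling for stable networks. Its inputs have $K=n^{o(1)}$ distinct points, so $n$ independent draws from either set differ from that set, up to order, in at most $\sqrt{nK}$ rows on average. If changing one row moves the output by at most $n^{-2/3}$, then a network below the size bound gives outputs on the two samples that differ by $o(1)$ in probability.

We have not found a matching upper bound for KL divergence. Whether quasi-polynomial size suffices remains open, as does the last logarithm in Theorem 4.4.

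## Appendix A: Derivation of the Tuple Form

A *tuple layer* of shape $(r_X,r_Y,\ell)$ has one neuron for each ordered tuple of $r_X$ distinct row indices of $X$, $r_Y$ distinct row indices of $Y$, and $\ell$ distinct columns. A *tuple network* consists of such layers and computes
$$h_s(\tau)=\phi_s\Big(\sum_{s'<s}\sum_M W_{ss'M}\sum_{\tau'\sim_M\tau}h_{s'}(\tau')\Big).\tag{2}$$
Here $M$ ranges over partial matchings between positions of the same kind in the two shapes. The relation $\tau'\sim_M\tau$ means that matched positions hold equal entries. The inputs are tuple layers of shapes $(1,0,1)$ and $(0,1,1)$.

Multichannel attention has this form. For rows $a,b$ and a column $i$:

1. Neuron $(a,b,i)$ multiplies the query at $(a,i)$ by the key at $(b,i)$.
2. Neuron $(a,b)$ sums over $i$ and exponentiates, and neuron $(a)$ sums these weights over $b$.
3. A second neuron $(a,b,i)$ multiplies the normalized weight by the value at $(b,i)$, and neuron $(a,i)$ sums over $b$.

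Terms with $a=b$ use one row index, and the remaining transformer operations use at most one row and one column.

Every small network has a similar form. We use the following consequence of Theorem 5.2B of Dixon and Mortimer (1996). *If $n>8$, $1\le k\le n/4$, and $H\le S_n$ has index less than $\binom nk$, then $H$ contains the alternating group on the complement of some set of fewer than $k$ points.* Our argument combines the usual support argument with the equality patterns of Maron et al. (2019).

**Lemma A.1.** *Let $n,d>8$, $1\le j\le n/4$ and $1\le k\le d/4$. Suppose every hidden layer has fewer than $\min\{\binom nj,\binom dk\}$ neurons. Then a tuple network computes the same function. Each hidden layer $s$ is replaced by at most eight tuple layers, whose shapes satisfy*
$$r_X,r_Y<j,\qquad \ell<k,\qquad \binom n{r_X}\binom n{r_Y}\le|\Omega_s|.$$
*A new layer reads another only if their originals did.*

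*Proof.* Let $H$ be the stabilizer of $\omega\in\Omega_s$, and let $H_X$ be its intersection with the first factor of $G$. The index of $H_X$ in $S_n$ is at most $|\Omega_s|$. Hence $H_X$ contains $\mathrm{Alt}([n]\setminus R_X)$ for some $R_X$ with $|R_X|<j$.

The intersection of two such sets is another one, because alternating groups on overlapping sets of size at least three generate the alternating group on the union. Take the unique smallest $R_X$. Since $H$ normalizes $H_X$, it preserves $R_X$. Define $R_Y$ and a set $R_C$ of columns in the same way. As $H$ preserves both $R_X$ and $R_Y$, its index is at least $\binom n{|R_X|}\binom n{|R_Y|}$.

The subgroup $A=A_n\times A_n\times A_d$ has at most eight orbits on $\Omega_s$. Choose $\omega$ in each, and list $R_X,R_Y,R_C$ as a tuple $\tau$. The group $A$ is transitive on tuples of this shape, and the stabilizer of $\tau$ in $A$ fixes $\omega$. So $g\tau\mapsto g\omega$, for $g\in A$, is a well-defined equivariant map onto the orbit, with fibres of equal size. Give each tuple the activation of its image, and divide its outgoing weights by the fibre size.

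The new weights are $A$-invariant. Any two tuples together omit at least two indices of each kind. So the $A$-orbit of a pair $(\tau,\tau')$ is determined by the matching $M(\tau,\tau')$ that records their equal entries. Möbius inversion writes the weight as $\sum_{M\subseteq M(\tau,\tau')}W_{ss'M}$, which gives (2). ∎

## Appendix B: Indistinguishable Inputs

### B.1 Flips

Pair some columns into *sites*, writing $(j,0)$ and $(j,1)$ for the columns of site $j$. The other columns are *plain*. A *flip* is a binary vector $g$ indexed by the sites. It exchanges the two columns of each site with $g_j=1$, and thereby acts on $\mathbb R^d$.

Given inputs $Z,Z'$, partition the row indices of each set into *cells*, using the same partition for both inputs. Give each cell $c$ a *scope* $S(c)$. This is a set of sites such that, at every other site, each row of $c$ has equal entries in the two columns.

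A flip *fits* $c$ if it carries the multiset of rows of $c$ in $Z$ onto the corresponding multiset in $Z'$. In that case, fix a permutation $a\mapsto ga$ of the indices in $c$ such that $Z'_{ga}=gZ_a$. Choose it to depend only on $c$ and the restriction of $g$ to $S(c)$.

The *frame* $F$ of a tuple replaces each row by its cell and each non-plain column by its site. Its scope $S(F)$ consists of its sites and the scopes of its cells. If $g$ fits all cells of $F$, then the entrywise map $\tau\mapsto g\tau$ permutes the tuples with frame $F$. This map depends only on the restriction of $g$ to $S(F)$.

**Lemma B.1.** *For each layer $s$ of a tuple network and each frame $F$ of that layer, let $\mathcal G_s(F)$ be a set of flips that fit all cells of $F$. Assume:*

1. *The set for the output layer is nonempty.*
2. *Whenever $s$ reads $s'$, frames $F,F'$ of these layers share a list of entries $F_0$, and $g\in\mathcal G_s(F)$, some $g'\in\mathcal G_{s'}(F')$ agrees with $g$ on $S(F_0)$.*

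*Then the network gives $Z$ and $Z'$ the same output.*

*Proof.* We show by induction that
$$h_s(\tau;Z)=h_s(g\tau;Z')$$
whenever $\tau$ has frame $F$ and $g\in\mathcal G_s(F)$. For the inputs this is the identity $Z'_{ga}=gZ_a$.

For the inductive step, fix $s'$ and $M$ in (2). Let $\tau_0$ be the matched part of $\tau$, with frame $F_0$. Split the inner sum by the frame $F'$ of $\tau'$. Only frames with $F_0$ in their matched positions contribute. For each of them, choose $g'$ by assumption 2. Then $g'\tau_0=g\tau_0$, so $\tau'\sim_M\tau$ holds exactly when $g'\tau'\sim_M g\tau$. By induction, the bijection $\tau'\mapsto g'\tau'$ matches equal terms in the two sums. Thus $\phi_s$ receives equal arguments. Assumption 1 lets us apply the identity to the output. ∎

### B.2 Hiding a Parity

For every sufficiently large even $m$, there is a cubic graph $\Gamma$ on $m$ vertices in which each set $U$ of at most $m/2$ vertices has at least $|U|/6$ outgoing edges (Bollobás, 1988). This graph is connected. Deleting $u\le m/20$ vertices leaves a *giant component* with more than $m/2$ vertices, since otherwise $(m-u)/6\le3u$, which is false. Fix a vertex $v_0$.

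Take any number of copies of $\Gamma$. Let each edge of each copy own one or more sites, with every site having exactly one owner. To flip an edge means to flip all its sites.

**Lemma B.2.** *Let $\nu\ge m$ and $k=\lfloor m/60\rfloor$. Suppose that:*

- *each cell marks at most one vertex in each copy;*
- *its scope consists of the sites of the edges at its marked vertices;*
- *a flip of edges fits the cell whenever, at every marked vertex $v$, the number of flipped edges is odd if $v=v_0$ and even otherwise.*

*Then any network distinguishing $Z$ from $Z'$ has a hidden layer with at least $\binom\nu k$ neurons.*

*Proof.* Otherwise apply Lemma A.1 with $j=k$. Let each site mark one fixed endpoint of its edge. A frame then marks at most $3k\le m/20$ vertices in each copy.

For a flip of edges, let $\partial g(v)$ be the parity of the number of flipped edges at $v$. Define $\mathcal G_s(F)$ by requiring, in each copy, that
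$$\partial g=\mathbf 1_{v_0}+\mathbf 1_w\pmod 2$$
for some $w$ in the giant component left by the marks of $F$. These flips fit all cells of $F$, because $w$ is unmarked. For the output layer, take $g=0$ and $w=v_0$.

To check assumption 2 of Lemma B.1, choose in each copy a vertex $w'$ in the giant component for $F'$. The giant components for $F$ and $F'$ intersect, and both avoid the marks of $F_0$. So a path from $w$ to $w'$ avoids those marks. Flipping its edges replaces $w$ by $w'$ and changes nothing on $S(F_0)$. ∎

We will detect the parity with the following identity. Let $\mathbb E_\beta$ denote the average over $\chi\in\{\pm1\}^m$ subject to $\prod_v\chi_v=\beta$. This distribution has density $1+\beta\prod_v\chi_v$ relative to the uniform one. Hence, for any function $\Phi$,
$$\mathbb E_+\Phi-\mathbb E_-\Phi=2\,\mathbb E_{\rm unif}\Big[\Phi(\chi)\prod_v\chi_v\Big].\tag{3}$$

## Appendix C: Proof of Theorem 4.1

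We first construct two mixtures that differ by a hidden parity. We then show that their divergences from $\gamma$ differ, and finally amplify the difference.

### C.1 Construction of the Mixtures

Give each edge $t$ of $\Gamma$ one site, and set $f_t=(e_{t,0}-e_{t,1})/\sqrt2$. These vectors are orthonormal, and flipping $t$ negates $f_t$.

For $\beta\in\{\pm1\}$, put $\beta_{v_0}=\beta$ and $\beta_v=1$ for all other $v$. Associate with vertex $v$ the four points
$$\sum_{t\ni v}u_tf_t,\qquad u_t\in\{\pm1\},\qquad\prod_{t\ni v}u_t=\beta_v.$$
Let $\mathcal X_\beta$ be the set of all $4m$ points. They have squared norm $3$ and mean zero. The cells given by the vertices satisfy the hypotheses of Lemma B.2.

Let $P_\beta$ be the uniform Gaussian mixture centred on $\mathcal X_\beta$. With $\theta_t=\langle f_t,z\rangle$, its density relative to $\gamma$ is
$$\Lambda_\beta(z)=\frac{e^{-3/2}}m\sum_v\Big(\prod_{t\ni v}\cosh\theta_t+\beta_v\prod_{t\ni v}\sinh\theta_t\Big).\tag{4}$$

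Under $\gamma$, the $\theta_t$ are independent standard normals. Define
$$\chi_v=\beta_v\prod_{t\ni v}\operatorname{sign}\theta_t.$$
Conditionally on all $|\theta_t|$, the vector $\chi$ is uniform subject to $\prod_v\chi_v=\beta$. Indeed, each edge occurs twice in this product, and negating the signs along a path changes $\chi$ exactly at its two ends.

### C.2 The Divergence Detects the Parity

**Lemma C.1.** *For every connected cubic graph on $m$ vertices and every $\kappa\in[0,1/2]$,*
$$\mathrm{KL}\big(\kappa\gamma+(1-\kappa)P_+\,\|\,\gamma\big)-\mathrm{KL}\big(\kappa\gamma+(1-\kappa)P_-\,\|\,\gamma\big)\ge\delta:=e^{-10m}.$$

*Proof.* By (4), the density of either mixture is $a_0+\sum_va_v\chi_v$, where
$$a_0=\kappa+\frac{(1-\kappa)e^{-3/2}}m\sum_v\prod_{t\ni v}\cosh\theta_t,\qquad a_v=\frac{(1-\kappa)e^{-3/2}}m\prod_{t\ni v}|\sinh\theta_t|.$$
These coefficients depend only on the $|\theta_t|$, and $a_0>\sum_va_v$. The divergence is the expectation under $\gamma$ of $\psi(y)=y\log y$ evaluated at this density.

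If $\chi$ is a uniform sign and $\xi$ is uniform on $[-1,1]$, then $\mathbb E[\chi f(y+a\chi)]=a\,\mathbb Ef'(y+a\xi)$ for smooth $f$. Apply (3), and then this identity once for each vertex. The difference of divergences equals
$$2\,\mathbb E\Big[\Big(\prod_va_v\Big)\,\psi^{(m)}\Big(a_0+\sum_va_v\xi_v\Big)\Big].$$
Since $m$ is even, $\psi^{(m)}(y)=(m-2)!\,y^{1-m}$ is positive. There is therefore no cancellation, and we may restrict the expectation to any event.

The event that $1\le|\theta_t|\le2$ for all $3m/2$ edges has probability at least $4^{-3m/2}=8^{-m}$. On it, $a_v\ge1/(6m)$ and $a_0\le12$. Using $(m-2)!/m^m\ge e^{-m}/m^2\ge e^{-2m}$, the difference is at least
$$8^{-m}(6m)^{-m}(m-2)!\,24^{-m}\ge1152^{-m}e^{-2m}\ge e^{-10m}.\qquad∎$$

Taking $\Gamma=K_4$, $X=\mathcal X_\beta$ and $Y=0$ gives the example with $n=16$ and $d=12$. A transformer neuron marks at most three vertices. The proof of Lemma B.2 then works with any unmarked vertex as $w$, since any two vertices are adjacent.

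### C.3 Amplification

Write $D_\beta=\mathrm{KL}(P_\beta\|\gamma)$. We first show that
$$0\le D_\beta\le3,\qquad \mathbb E_{P_\beta}\,e^{\lambda(\log\Lambda_\beta-D_\beta)}\le e^{5\lambda^2}\quad(\lambda\in\mathbb R).\tag{5}$$
The gradient of $\log\Lambda_\beta$ is a convex combination of the centres, so this function is $\sqrt3$-Lipschitz. Because the centres have mean zero, Jensen's inequality gives $\log\Lambda_\beta\ge-3/2$. Given the sampled centre $x$, its conditional mean is at most
$$\log\Big(\frac1{4m}\sum_{x'\in\mathcal X_\beta}e^{\langle x,x'\rangle}\Big)\le3.$$
Apply Gaussian concentration given $x$, and Hoeffding's lemma to the conditional mean. The moment generating function is at most $\exp(3\lambda^2/2+(9/2)^2\lambda^2/8)$, which proves (5).

The next step uses the soft-covering principle (Han and Verdú, 1993): a signal can be hidden among $N$ alternatives when $\log N$ exceeds its information. We place $\log N$ between the two possible amounts of information. For an integer $r$, let
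$$N=\big\lceil e^{r(D_++D_-)/2}\big\rceil.$$
Lemma C.1 gives
$$rD_-+r\delta/2\le\log N\le rD_+-r\delta/2+\log2.\tag{6}$$

Take $N$ blocks, each containing $r$ copies of $\Gamma$, all on disjoint columns. Form a centre by choosing one block, placing a point of $\mathcal X_\beta$ in each of its copies, and putting zeros elsewhere. There are $K=N(4m)^r$ centres, each of squared norm $3r$. Their uniform Gaussian mixture $Q_\beta$ has density
$$\frac{dQ_\beta}{d\gamma}=\frac1N\sum_{j=1}^NT_j,$$
where $T_j$ is the product of the $r$ copies of $\Lambda_\beta$ in block $j$. By symmetry, we may compute the law of this density under $Q_\beta$ assuming that block 1 was chosen. Then $\log T_1$ is a sum of $r$ independent variables satisfying (5). The other $T_j$ are independent of $T_1$ and have mean one.

**The case $\beta=-1$.** Apply Jensen's inequality to the other blocks, and use $\log(1+y)\le y^\lambda/\lambda$ for $0<\lambda\le1$. With $\lambda=\delta/20$, (5) and (6) give
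$$\mathrm{KL}(Q_-\|\gamma)\le\mathbb E\log(1+T_1/N)\le\lambda^{-1}e^{5r\lambda^2-\lambda r\delta/2}=\frac{20}\delta e^{-r\delta^2/80}.\tag{7}$$

**The case $\beta=+1$.** By (5), $\log T_1\ge rD_+-r\delta/4$ except with probability $e^{-r\delta^2/320}$. By (6), the density is then at least $e^{r\delta/4}/2$. Under $\gamma$, Markov's inequality bounds the probability of such a density by $2e^{-r\delta/4}$. Therefore
$$\mathrm{TV}(Q_+,\gamma)\ge1-e^{-r\delta^2/320}-2e^{-r\delta/4}.\tag{8}$$

### C.4 Choice of Parameters

Let $m$ be the largest even integer at most $(\log\log\nu)/50$, and let $r=\lceil\sqrt{\log\nu}\rceil$. Then $\delta\ge(\log\nu)^{-1/5}$ and $r\delta^2\ge(\log\nu)^{1/10}$. So the bound (7) tends to zero, and the bound (8) tends to one.

Since $N\le2e^{3r}$, both the number $K$ of centres and the number $3mrN$ of columns used are $\nu^{o(1)}$. Also $3r\le\log\nu$ for large $\nu$.

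For each $\beta$, form the first set by repeating every centre $\lfloor n/K\rfloor$ times and filling the remaining rows with zeros. Let the second set consist of zeros. The two mixtures are $\kappa\gamma+(1-\kappa)Q_\beta$ and $\gamma$, where $\kappa\le K/n\to0$. By convexity, the padding does not increase KL divergence. It multiplies total variation by $1-\kappa$. This proves the two distance bounds.

Finally, use one cell for each choice of a block and of $r$ vertices, one in each of its copies. Zero rows form cells that mark nothing. Lemma B.2 applies, so distinguishing the inputs requires a hidden layer with at least
$$\binom\nu k\ge(\nu/k)^k\ge\nu^{c\log\log\nu}$$
neurons, where $k=\lfloor m/60\rfloor$. ∎

## Appendix D: Proof of Proposition 4.2

Let $\Lambda_X(z)=n^{-1}\sum_b\exp(\langle x_b,z\rangle-\|x_b\|^2/2)$, and set
$$\Phi(z)=\frac1n\sum_a\big[\log\Lambda_X(x_a+z)-\log\Lambda_Y(x_a+z)\big].$$
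Then $\mathbb E_\gamma\Phi=\mathrm{KL}(P_X\|P_Y)$, and $\Phi$ is $2R$-Lipschitz. Its average over $N$ independent Gaussian vectors therefore has error above $\varepsilon/2$ with probability at most $2\exp(-N\varepsilon^2/(32R^2))$. Each evaluation uses $O(n^2d)$ neurons. It is $G$-equivariant when the coordinates of $z$ are permuted along with the columns. This proves part 3.

For part 1, we fix the random vectors by the usual net argument. Moving every point by at most $\alpha$ within the ball changes each exponent by at most $\alpha(3R+\|z\|)$, and changes $\Phi(z)$ by at most twice that. With probability at least $1/2$, the sampled vectors have average norm at most $2\sqrt d$.

Take $\alpha=\varepsilon/(8(3R+2\sqrt d))$ and an $\alpha$-net of at most $(1+2R/\alpha)^{2nd}$ inputs. For polynomial $N$, a union bound gives one choice of vectors that satisfies the norm bound and has error at most $\varepsilon/2$ throughout the net. Passing to an arbitrary input changes both the estimate and the divergence by at most $\varepsilon/4$. Using these vectors as fixed weights proves part 1.

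For part 2, the divergence depends only on the Gram matrix of the $2n$ points. Its entries are $S_d$-invariant and take $O(n^2d)$ neurons to compute. Cholesky factorization, skipping zero pivots, gives points in $\mathbb R^{2n}$ with the same Gram matrix. Apply part 1 to these points. All neurons after the Gram matrix are fixed by $S_d$. ∎

## Appendix E: Proof of Theorem 4.3

In each part, we give two inputs that satisfy Lemma B.2 and whose target values differ by more than twice the allowed error.

### E.1 KL Divergence

Let $m$ be the largest even integer at most $(\log n)/11$. Form $X$ by repeating each point of $\mathcal X_\beta$ exactly $\lfloor n/(4m)\rfloor$ times and padding with zeros. Let $Y=0$. By Lemma C.1, the divergences differ by at least $n^{-10/11}>2/n$. Lemma B.2 gives the bound $n^{\Omega(\log n)}$.

### E.2 Sliced Wasserstein Distance

Keep $X$, and replace one row of $Y$ by a unit vector $e$ in a plain column. By homogeneity, $SW_2^2$ is $1/d$ times the expected value of $W_2^2$ after projection along $z\sim\gamma$. With $z_e=\langle e,z\rangle$, this projected cost is
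$$\frac1n\Big(\sum_a\langle x_a,z\rangle^2+z_e^2-2\max_az_e\langle x_a,z\rangle\Big).$$
The first two terms have expectations independent of $\beta$. By independence and symmetry, the maximum has expectation $\sqrt{2/\pi}\,\mathbb EM_\beta$, where $M_\beta=\max_{x\in\mathcal X_\beta}\langle x,z\rangle$. Zero rows do not affect it, since $M_\beta\ge0$.

The maximum over the cell of $v$ is $H_v=\sum_{t\ni v}|\theta_t|$ if $\chi_v=1$. Otherwise it is $H'_v=H_v-2\min_{t\ni v}|\theta_t|$. Thus $\mathbf 1\{M_\beta\le y\}$ is a product over $v$ of affine functions of $\chi_v$, with slopes $-\frac12\mathbf 1\{H'_v\le y<H_v\}$. By (3),
$$\mathbb EM_--\mathbb EM_+=2^{1-m}\int\Pr\big[H'_v\le y<H_v\text{ for all }v\big]\,dy.$$
If all $|\theta_t|$ lie in $[1,3/2]$, the event holds for every $y\in[2,3)$. So the difference is at least $2^{-m}6^{-3m/2}\ge e^{-10m}$. The values of $SW_2^2$ therefore differ by at least $n^{-2-10/11}>2/n^3$.

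### E.3 Total Variation

Let $m$ be the largest even integer at most $n^{1/7}/6$. Give each edge $b=\lceil\log_2(3m)\rceil$ sites. A binary assignment to its columns is a pair of $b$-bit integers. Define the sign of the edge as the sign of their difference. Flipping the edge negates this sign.

The cell of $v$ in $X$ has one row for each binary assignment to its three edges whose signs have product $\beta_v$. All other entries of the row equal $1/2$. Define the cell in $Y$ in the same way, with product $-\beta_v$. Each set has at most $m(6m)^6\le n/6$ rows. Repeat them equally often, and fill the remaining fraction $\kappa\le1/2$ with the constant row $1/2$.

For a uniformly random binary vector, let $\chi_v\in\{0,\pm1\}$ be $\beta_v$ times the product of the edge signs at $v$. Subtracting the two densities gives
$$\mathrm{TV}=\frac{1-\kappa}{m(1-2^{-b})^3}\ \mathbb E\Big|\sum_v\chi_v\Big|.$$
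Condition on the set of edges with sign zero. Give those edges independent dummy signs, so that (3) applies. If the set is nonempty, the function ignores at least one vertex, so the right side of (3) vanishes.

The set is empty with probability at least $1-(3m/2)2^{-b}\ge1/2$. In that case put $S=\chi_3+\dots+\chi_m$, which is even. Averaging $\chi_1\chi_2|S+\chi_1+\chi_2|$ over $\chi_1,\chi_2$ gives $\mathbf 1\{S=0\}$. On this event, $\chi_3\cdots\chi_m$ is constant. So the right side of (3) has absolute value $2\Pr[S=0]\ge2/m$.

The total variations therefore differ by at least $1/(2m^2)>2/n$. Lemma B.2 gives size at least $\binom n{\lfloor m/60\rfloor}\ge2^{n^{1/7}}$ for large $n$. ∎

## Appendix F: Proof of Theorem 4.4

We arrange the points along two parallel paths, which we call strands. The transport cost depends on whether a surplus at one end and a deficit at the other lie on the same strand. As in locality arguments for distributed algorithms (Linial, 1992), this information will travel only one step at a time. A linear code prevents the columns from providing a shortcut.

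### F.1 Construction of the Sets

Let $L$ be the largest odd integer at most $1/(100\varepsilon)$. Let $b$ be the largest multiple of $100$ at most $\zeta\log_2n$.

**The code.** There are a subspace $\mathcal C\subseteq\mathbb F_2^b$ of dimension at most $b/2$ and a vector $u^*$ such that:

- **(C1)** Every assignment to at most $b/10$ positions extends to an element of $\mathcal C$, and hence to an element of any coset.
- **(C2)** The Hamming distance from $u^*$ to $\mathcal C$ exceeds $b/10$.

To see this, span $\mathcal C$ by $b/2$ random vectors. At most $2^{0.47b}$ vectors have weight at most $b/10$, and each nonzero one is orthogonal to $\mathcal C$ with probability $2^{-b/2}$. For some choice none is, which gives (C1). The balls of radius $b/10$ around $\mathcal C$ cover at most $2^{0.97b}$ vectors, which gives (C2).

**The sites.** Put $q=\lceil2^{100}n^{100/b}\rceil$, which is bounded in terms of $\zeta$. A word in $[q]^b$ agrees in more than $b/100$ positions with at most $2^bq^{b-b/100}\le q^b/n$ words. We can therefore greedily choose $w_1,\dots,w_L\in[q]^b$ that pairwise agree in at most $b/100$ positions.

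Use the sites $\mathbb Z_3\times[b]\times[q]$ and four plain columns. This requires $6bq+4\le C_\zeta\log n$ columns. *Link* $t\in[L]$ consists of the $b$ sites
$$(t\bmod3,\ j,\ w_t(j)),\qquad j\in[b].$$
Distinct links share at most $b/100$ sites, and links with different residues modulo $3$ share none.

For $u\in\mathbb F_2^b$, let $E_t(u)$ have the entry $(2b)^{-1/2}$ in column $u_j$ of the $j$th site of link $t$, for each $j$, and zeros elsewhere. Let $E_0(u)$ and $E_{L+1}(u)$ be fixed vectors of squared norm $1/2$, independent of $u$, in two separate plain columns.

**The points.** For $c\in\{0,\dots,L\}$ and $\sigma\in\{0,1\}$, *strand $\sigma$ of cell $c$* is the multiset of unit vectors
$$E_c(u)+E_{c+1}(u'),\qquad u,u'\in\mathcal C+\sigma u^*.$$
Cells $1,\dots,L-1$ contain both strands. Cell $0$ contains only strand $0$. Cell $L$ contains only strand $0$ in $Z$, and only strand $1$ in $Z'$. Even cells belong to $X$ and odd cells to $Y$. The scope of cell $c$ is the union of its links, namely those in $\{c,c+1\}\cap[L]$.

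Each set now has $L|\mathcal C|^2\le L2^b\le n$ rows. Repeat each row $\lfloor n/(L|\mathcal C|^2)\rfloor$ times. A strand of a cell then has mass at least $1/(2L)$. Fill the rest of $X$ and $Y$ with unit vectors $x^*$ and $y^*$ respectively, supported on the last two plain columns and satisfying $\langle x^*,y^*\rangle=1/2$. These fillers form cells with empty scope, which every flip fits.

### F.2 The Transport Costs

Rows from adjacent cells overlap only in their common link. If their words on it are at Hamming distance $h$, their inner product is $(1-h/b)/2$. By (C2), this is below $0.45$ when their strands differ. A row of $X$ and a row of $Y$ from nonadjacent cells have inner product at most $4/200$. Fillers are orthogonal to all non-filler rows.

So every distance from $X$ to $Y$ is at least $1$. The distance from a strand-0 row of $X$ to any row of $Y$ outside strand $0$ is at least $\sqrt{1.1}>1.048$.

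In $Z$, match strand $0$ along the cell pairs $(0,1),(2,3),\dots,(L-1,L)$. Match strand $1$ along $(1,2),\dots,(L-2,L-1)$. Within each pair, send $(u,u')$ to $(u',u)$, and match fillers to fillers. Every matched distance is $1$, so $W_p(Z)=1$.

In $Z'$, strand $0$ occurs in one more cell of $X$ than of $Y$. At least $1/(2L)$ of the mass must leave this strand. Thus
$$W_p(Z')\ge W_1(Z')\ge1+0.024/L>1+2\varepsilon.$$
An accurate network must therefore distinguish $Z$ from $Z'$.

### F.3 Counting the Layers

Suppose every hidden layer has fewer than $\binom n3$ neurons. Since $\binom d{b/20}\ge q^{b/20}\ge n^5$, Lemma A.1 applies with $j=3$ and $k=b/20$. Each resulting tuple has fewer than $b/20$ columns. It has at most two rows, because $\binom n{r_X}\binom n{r_Y}<\binom n3$.

Call a tuple layer a *cross layer* if $r_X=r_Y=1$. The original of a cross layer has at least $n^2$ neurons.

Discard layers with no path to the output. Let $\lambda(s)$ be the largest number of cross layers on a path from $s$ to the output, counting $s$ itself. Let $D=\max_s\lambda(s)$. We show that if $D<L/2$, then the outputs agree.

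Put $\rho_s=D-\lambda(s)$, so that $0\le\rho_s<L/2$. If $s$ reads $s'$, then $\rho_{s'}\le\rho_s$. If $s'$ is also a cross layer, then $\rho_{s'}\le\rho_s-1$.

A labelling of the non-filler cells of a frame by bits $\alpha_c$ is *admissible for $s$* if adjacent cells have equal labels and
$$\alpha_c=0\ \text{ for }c\le\rho_s,\qquad\alpha_c=1\ \text{ for }c\ge L-\rho_s.$$
Let $\mathcal G_s(F)$ consist of the flips for which some admissible labelling has the following property: on every link of every cell $c$ of $F$, the flip restricts to an element of $\mathcal C+\alpha_cu^*$.

Such a flip sends strand $\sigma$ of cell $c$ onto strand $\sigma+\alpha_c$. Admissibility forces $\alpha_0=0$ and $\alpha_L=1$, so the flip fits every cell of $F$. The set for the output layer contains all flips. It remains to check assumption 2 of Lemma B.1.

**Extending the labels.** Keep the labels on $F_0$. They remain admissible for $s'$. If $F'$ has no two adjacent cells, label its other cells separately. This is possible because $2\rho_{s'}<L$.

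If $F'$ has two adjacent cells, then $s'$ is a cross layer. If neither cell has a label, first give one of them a label admissible for $s$. Now copy the label of a labelled cell $c$ to its neighbour $c'$. If $c'\le\rho_{s'}$, then $c\le\rho_{s'}+1\le\rho_s$, so the copied label is $0$, as required. The condition at the other end follows in the same way.

**Extending the flip.** Set $g'=g$ on $S(F_0)$, and treat the remaining links of $F'$ one at a time. The frame has at most four links and fewer than $b/20$ columns. So when we reach a link, at most
$$3b/100+b/20<b/10$$
of its sites already have values. By (C1), we can complete these values to an element of the required coset. Assign all other sites arbitrarily. Then $g'\in\mathcal G_{s'}(F')$.

Lemma B.1 now shows that the outputs agree. An accurate network must therefore have
$$D\ge\frac{L+1}2\ge\frac{L+2}3>\frac1{300\varepsilon}.$$
The cross layers on a path come from distinct original layers, which proves the stated alternative. The size bound follows because $\binom n3\ge n^3/300\ge n^2/(300\varepsilon)$.

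The multichannel transformer is already a tuple network with at most two rows and one column. Each block adds a bounded number of cross layers to any path, so it needs $\Omega(1/\varepsilon)$ blocks.

### F.4 The Upper Bound

Compute the costs $C_{ab}=\|x_a-y_b\|\le2$ with $O(n^2d)$ neurons. Let $A\pi$ list the row and column sums of a probability matrix $\pi$. By the rounding lemma of Altschuler et al. (2017), $\pi$ is within $\ell_1$ distance $2\|A\pi-\mathbf 1/n\|_1$ of a coupling. Hence
$$W_1=\min_\pi\ \max_{y\in[-1,1]^{2n}}\ \langle C,\pi\rangle+4\langle y,A\pi-\mathbf 1/n\rangle.$$

This is a box-simplex game. Jambulapati and Tian (2023, Theorem 1) deterministically find an $\varepsilon$-approximate saddle point of such a game in $O(B\varepsilon^{-1}\log N)$ iterations. Here $N$ is the number of simplex coordinates, and $B$ is the largest $\ell_1$ norm of a column of the game matrix. Starting from the centre of the domain, each iteration uses a constant number of entrywise operations, normalizations, and products with the matrix, its entrywise absolute value, or their transposes.

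In our game $N=n^2$ and $B=8$, and the products are row sums, column sums and broadcasts. Each iteration is therefore a constant number of equivariant layers of size $O(n^2)$. Evaluating $\langle C,\pi\rangle+4\|A\pi-\mathbf 1/n\|_1$ at the returned $\pi$ gives $W_1$ within $\varepsilon$. ∎

### F.5 Proof of Corollary 4.5

Use the construction with $\zeta=1/2$ and $L=1$, but take $E_0=E_2$ and $x^*=y^*$. In $Z$, the two multisets are equal. In $Z'$, property (C2) places every non-filler row of $X$ farther than $\sqrt{0.1}>0.3$ from every row of $Y$. These rows make up at least half of $X$.

The argument of Section F.3 is unaffected by these changes. A network distinguishing the inputs therefore has either a cross layer or a hidden layer with at least $\binom n3$ neurons. In both cases, for large $n$, it has a hidden layer with at least $n^2$ neurons. ∎
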